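# Linear Followers with a Single Upper-Level Variable Realize Every Logspace-Computable Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel linear programming (LP) is NP-complete with one upper-level variable because the follower's optimal solutions can evaluate a Boolean formula. A leader who collects revenue sees much less, since revenue depends only on the follower's value function, which is convex. We ask which convex functions are value functions of small LPs. We prove that every convex function on $\{0,\dots,2^n\}$ that is computed by branching programs of polynomial size, and in particular every one computable in logarithmic space, is exactly the value function of a one-parameter LP of size polynomial in $n$. No smoothness or symmetry is assumed, and the LP is constructed in polynomial time. It follows that a small linear follower can have any demand curve whose total valuation is computable in this way, and that maximizing the revenue from one price is NP-complete. It also follows that all lattice polygons with such a description have polylogarithmic extension complexity. The restriction on the number of upper-level variables cannot be dropped: an LP that approximates the largest eigenvalue of symmetric $8\times8$ matrices within $\varepsilon$ needs $\varepsilon^{-\Omega(1)}$ inequalities.

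## 1 Introduction

In bilevel linear programming (LP), a leader fixes some variables and a follower responds by solving an LP that depends on them. Sugishita and Carvalho [17] proved that the problem is NP-complete even if the leader controls one variable, whether a right-hand side or a price. The first case was also obtained by Ketkov and Prokopyev [13]. Related hardness results concern parametric flows [7], a scalar in the constraint matrix [4], and the Lasso parameter [15]. In contrast, network pricing with a fixed number of tolled arcs is polynomial [6].

The follower of [17] extracts the ternary digits of the leader's variable and evaluates a formula on them. The evaluation uses variables that cost the follower nothing, and the leader's objective reads off the result. A leader who maximizes revenue has no such access. For this leader, the follower matters only through the *value function*
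$$\mathcal V_Q(\theta)=\min\{y_2 : y\in Q,\ y_1=\theta\},$$
where $Q$ is a polyhedron, $y_1$ is the priced activity and $y_2$ is the remaining cost. This function is convex and piecewise linear, and it may have exponentially many pieces [14]. Which convex functions arise from a small polyhedron $Q$?

Geometrically, the question asks which polygons are projections of polyhedra with few facets. Exponential savings are known for very symmetric families. Ben-Tal and Nemirovski [2] obtained them for regular polygons by repeated folding (see also [9, 12]), and folding also handles equally spaced points on a parabola [3]. For arbitrary $k$-gons, $O(k^{2/3})$ inequalities suffice [16]. A counting argument shows that some lattice $k$-gons with polynomially bounded coordinates need $\Omega(\sqrt{k/\log k})$ inequalities [9].

We show that symmetry is unnecessary, and that it suffices for the function to be easy to compute. Our results are as follows.

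1. Every convex function of one variable computed by small branching programs is exactly the value function of a small LP (Theorem 1).
2. Consequently, small linear followers realize arbitrary demand curves of this kind, and single-price revenue maximization is NP-complete (Corollaries 1 and 2).
3. Lattice polygons described by small branching programs have polylogarithmic extension complexity. A superpolylogarithmic lower bound for any explicit family of lattice polygons would prove a new lower bound for branching programs (Corollary 3).
4. With 36 upper-level variables, the analogue of Theorem 1 is false, even approximately and for one fixed algebraic function (Theorem 2).

To our knowledge, both theorems are new.

The proof of Theorem 1 borrows several ideas. From [17] we take the plan of letting one scalar drive a computation whose consistency is protected by geometrically separated weights. Simulating computations by linear inequalities goes back to Valiant [18]. Hrubeš [10] related formula and circuit size to nonnegative rank by bounding how disagreements propagate, and Lemma 3 is an argument of this kind. Our windows resemble the cap coverings of convex geometry [1]. The new difficulty is that we cannot choose the weights. The value function is prescribed exactly, so every error must be paid for by the curvature of the given function, which may vanish or vary exponentially from place to place.

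**Paper Structure.** Section 2 states the main result. Section 3 constructs the LP, and Section 4 proves that it is correct. Section 5 gives the consequences for pricing and polygons. Section 6 treats several upper-level variables, and Section 7 lists open questions.

**Conventions.** A *branching program* is an acyclic digraph with a start node and two sinks, labelled 0 and 1. Every other node tests one input bit and has an outgoing arc for each value. Let $f:\{0,\dots,N\}\to\mathbb Q$. A *description of size $s$* of $f$ requires $N<2^s$ and writes each $f(x)$ as a fraction of integers of absolute value below $2^s$. It consists of branching programs, with at most $s$ nodes each, that compute the signs and binary digits of these integers from the digits of $x$. A function computable in logarithmic space from $x$ and an auxiliary string has a description of polynomial size, constructible in polynomial time.

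We use two standard facts. Addition, multiplication and comparison of integers take logarithmic space. Branching programs can be composed with logarithmic-space computations a fixed number of times, constructively and at polynomial cost, by recomputing intermediate digits on demand.

We call $f$ *convex* if its piecewise-linear interpolant $\hat f$ is convex.

## 2 Main Result

**Theorem 1.** *Given a description of size $s$ of a convex function $f:\{0,\dots,N\}\to\mathbb Q$, one can compute in time polynomial in $s$ a rational polyhedron $Q$ such that $\mathcal V_Q(\theta)=\hat f(\theta)$ for every real $\theta\in[0,N]$, and $y_1\in[0,N]$ for all $y\in Q$.*

Some computational hypothesis is necessary. Since LP is solvable in polynomial time, the value function of a rational LP is always computed by Boolean circuits of size polynomial in that of the LP.

The idea of the proof is as follows. We must derive exponentially many inequalities $y_2\ge t(y_1)$, one for each linear piece $t$ of $\hat f$, from polynomially many constraints. We zoom in on the piece through the sublevel sets of $f-t$ at geometrically decreasing heights. The LP cannot have a variable for each sublevel set, so it knows each set only up to a periodic pattern, which we call a window.

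Leaving the window of height $h$ yields a gain of order $h$ in the inequality. Confusing two periods of that window causes a loss of order $h$. However, the period is determined by the windows at greater heights, and a branching program lets the LP charge the loss to those windows with only polynomial overhead. A large polynomial ratio between consecutive heights therefore makes the gains dominate.

## 3 Auxiliary Results

We may assume that $N\ge4$ is a power of two. Otherwise, continue $f$ linearly, which increases $s$ polynomially, and impose the original bound on $y_1$ at the end. Let $X=\{0,\dots,N\}$.

Let $R\ge2$ be a power of two, to be fixed in Section 3.3, and put
$$\Lambda=64R,\qquad h_l=2^{-3s}R^l .$$
Let $L$ be the least integer with $h_L\ge2^{2s+2}$. Extend $f$ to a convex function on $\mathbb Z$, with slope $-2h_L$ to the left of $0$ and slope $2h_L$ to the right of $N$. For $\xi\in\mathbb Z$, write
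$$f'(\xi)=f(\xi+1)-f(\xi),\qquad t_\xi(x)=f(\xi)+f'(\xi)(x-\xi).$$
Then $f\ge t_\xi$ on $\mathbb Z$, and $\hat f=\max_{0\le i<N}t_i$ on $[0,N]$.

### 3.1 Windows and Steps

A *type* is a triple $\tau=(l,\lambda_\tau,\rho_\tau)$. Here $l\in\{0,\dots,L\}$ is its level, $\lambda_\tau\in[1,N/4]$ is a power of two, and $\rho_\tau\in\{0,\dots,\Lambda-1\}$. The *anchor* $\xi_\tau(x)$ of $x\in X$ is the unique integer $\xi$ with
$$\xi\equiv\rho_\tau\lambda_\tau \pmod{\Lambda\lambda_\tau},\qquad -\Lambda\lambda_\tau/2\le x-\xi<\Lambda\lambda_\tau/2 .$$
Define local coordinates and the *window* of $\tau$ by
$$u_\tau(x)=\frac{x-\xi_\tau(x)}{\lambda_\tau},\qquad v_\tau(x)=f(x)-t_{\xi_\tau(x)}(x)\ge0,$$
$$U_\tau=\{x\in X:\ |u_\tau(x)|\le6,\ v_\tau(x)\le8h_l\}.$$

A *step* is a pair $(\tau,\sigma)$ of types of levels $l$ and $l-1$ such that $\lambda_\sigma\le\lambda_\tau\le2R\lambda_\sigma$ and some integer $d$ satisfies
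$$|d|\le5\lambda_\tau,\qquad d\equiv\rho_\sigma\lambda_\sigma-\rho_\tau\lambda_\tau\pmod{\Lambda\lambda_\sigma}.$$
The *offset* $d$ is unique because $\Lambda\lambda_\sigma\ge32\lambda_\tau$. For $\xi\in\mathbb Z$ and $\eta=\xi+d$, define
$$A(\xi)=t_\eta(\xi)-t_\xi(\xi),\qquad B(\xi)=\lambda_\tau\big(f'(\eta)-f'(\xi)\big),$$
$$E_\pm(\xi)=\min\{(f-t_\eta)(\eta\pm6\lambda_\sigma),\ 8h_{l-1}\}.$$
Call $\xi$ *regular* for the step if $|A(\xi)|,|B(\xi)|\le11h_l$. We regard $A,B,E_\pm$ as functions of $x$ by evaluating them at $\xi_\tau(x)$.

Let $W$ be the set of $x\in U_\tau$ whose anchor $\xi_\tau(x)$ is regular. It is the disjoint union of
$$W_0=W\cap U_\sigma,\qquad W_1=\{x\in W:|u_\sigma|\le6,\ v_\sigma>8h_{l-1}\},\qquad W_\pm=\{x\in W:\pm u_\sigma>6\}.$$

**Lemma 1.** *For every step, the following hold on $U_\tau$:*
$$\lambda_\sigma u_\sigma=\lambda_\tau u_\tau-d,\qquad |u_\sigma|\le22R,\qquad v_\tau=v_\sigma+A+Bu_\tau .$$
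*Moreover, $6v_\sigma\ge\pm E_\pm u_\sigma$ on $W_\pm$.*

*Proof.* Let $x\in U_\tau$ and $\eta=\xi_\tau(x)+d$. Then $\eta\equiv\rho_\sigma\lambda_\sigma\pmod{\Lambda\lambda_\sigma}$ and $|x-\eta|\le11\lambda_\tau<\Lambda\lambda_\sigma/2$. Hence $\xi_\sigma(x)=\eta$, which gives the three displayed relations.

The function $f-t_\eta$ is convex and vanishes at $\eta$. If $\pm u_\sigma(x)>6$, its value at $x$ is therefore at least $\pm u_\sigma(x)/6$ times its value at $\eta\pm6\lambda_\sigma$. $\square$

### 3.2 The Chain of a Linear Piece

Let $\tau^*=(L,N/4,2)$.

**Lemma 2.** *Fix $i\in\{0,\dots,N-1\}$. For $l=0,\dots,L$, there are types $\tau_l=(l,\lambda_l,\rho_l)$, integers $\xi_l$, and numbers $\alpha_l\in[0,h_l]$ and $\beta_l\in[-h_l,h_l]$ with the following properties.*

*(i) $i\in U_{\tau_l}$ and $\xi_{\tau_l}(i)=\xi_l$.*

*(ii) $t_{\xi_l}(x)-t_i(x)=\alpha_l+\beta_l(x-\xi_l)/\lambda_l$ for all real $x$, and $\alpha_0=\beta_0=0$.*

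*(iii) $\tau_L=\tau^*$, $U_{\tau^*}=X$, and $\xi_{\tau^*}(x)=N/2$ for all $x\in X$.*

*(iv) For $l\ge1$, the pair $(\tau_l,\tau_{l-1})$ is a step with offset $d=\xi_{l-1}-\xi_l$. The anchor $\xi_l$ is regular for this step, and*
$$A(\xi_l)=\alpha_{l-1}-\frac{\beta_{l-1}d}{\lambda_{l-1}}-\alpha_l,\qquad B(\xi_l)=\frac{\beta_{l-1}\lambda_l}{\lambda_{l-1}}-\beta_l,$$
$$E_\pm(\xi_l)\pm6\beta_{l-1}\ge h_{l-1}-\alpha_{l-1}\ge 0.$$

*Proof.* Let $S=f-t_i$. This function is convex and nonnegative, and it vanishes at $i$ and $i+1$. Write
$$J_l=\{x\in\mathbb Z:S(x)\le h_l\}=\{x_l^-,\dots,x_l^+\},\qquad w_l=x_l^+-x_l^-\ge1 .$$
On $X$ we have $S\le2^{2s+1}\le h_L$, while $S(-1)$ and $S(N+1)$ exceed $h_L$. Thus $J_l\subseteq J_L=X$.

Let $\lambda_l$ be the largest power of two not exceeding $\max\{1,w_l/4\}$. Let $\xi_l$ be the largest multiple of $\lambda_l$ not exceeding $(x_l^-+x_l^+)/2$. Put
$$\rho_l=(\xi_l/\lambda_l)\bmod\Lambda,\qquad\alpha_l=S(\xi_l),\qquad\beta_l=\lambda_l\big(S(\xi_l+1)-S(\xi_l)\big).$$
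The identity in (ii) holds by definition. Since $w_l<8\lambda_l$,
$$|x-\xi_l|<5\lambda_l\qquad\text{for all }x\in J_l. \tag{1}$$

If $\lambda_l=1$, then $\xi_l,\xi_l+1\in J_l$. If $\lambda_l\ge2$, then $w_l\ge4\lambda_l$, so $\xi_l\pm\lambda_l\in J_l$, and convexity gives
$$S(\xi_l)-S(\xi_l-\lambda_l)\le\beta_l\le S(\xi_l+\lambda_l)-S(\xi_l).$$
In both cases $\xi_l,\xi_l+1\in J_l$, $\alpha_l\in[0,h_l]$ and $|\beta_l|\le h_l$. The values of $S$ on $X$ have denominators below $2^{3s}$, so $S$ vanishes on $J_0$. This proves (ii).

For $x\in J_l$, inequality (1) gives $\xi_{\tau_l}(x)=\xi_l$ and $v_{\tau_l}(x)=S(x)-\alpha_l-\beta_lu_{\tau_l}(x)\le6h_l$. Hence $J_l\subseteq U_{\tau_l}$. This proves (i), and also (iii) because $J_L=X$.

For (iv), note first that $\lambda_{l-1}\le\lambda_l$. Since $S(i)=0$ and $S(x_{l-1}^++1)>h_{l-1}$, convexity yields $x_l^+-i<R(x_{l-1}^++1-i)$. Adding the corresponding inequality on the left gives
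$$w_l<R(w_{l-1}+2)\le9R\lambda_{l-1}.$$
Thus $\lambda_l<4R\lambda_{l-1}$. As both sides are powers of two, $\lambda_l\le2R\lambda_{l-1}$. Also $|d|<5\lambda_l$ by (1), so the pair is a step.

The formulas for $A(\xi_l)$ and $B(\xi_l)$ follow from (ii). Since $|\beta_{l-1}|/\lambda_{l-1}\le2h_l/\lambda_l$, they give $|A(\xi_l)|\le11h_l$ and $|B(\xi_l)|\le3h_l$.

Finally, let $\eta=\xi_{l-1}$. By (1), the points $\eta\pm6\lambda_{l-1}$ lie outside $J_{l-1}$, so
$$(f-t_\eta)(\eta\pm6\lambda_{l-1})+\alpha_{l-1}\pm6\beta_{l-1}>h_{l-1}.$$
This remains true when the first term is replaced by $8h_{l-1}$, which proves the claim about $E_\pm$. $\square$

### 3.3 The Linear Program

**Products and tests.** Each step involves four *products* $(g,\psi,Y)$. In each of them, $g$ depends only on the anchor, and $|g|\le\bar g$ and $|\psi|\le\bar\psi$ on $Y$.

| $g$ | $\psi$ | $Y$ | $\bar g$ | $\bar\psi$ | $\bar g\bar\psi$ |
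|---|---|---|---|---|---|
| $A$ | $1$ | $W$ | $11h_l$ | $1$ | $11h_l$ |
| $B$ | $u_\tau$ | $W$ | $11h_l$ | $6$ | $66h_l$ |
| $E_\pm$ | $u_\sigma$ | $W_\pm$ | $8h_{l-1}$ | $22R$ | $176h_l$ |

Anchors of points in $U_\tau$ lie in $[-2N,3N]$. For such anchors, evaluating the definition of $g$ without reducing fractions gives $g=g_1/g_2$, where $g_1$ and $g_2>0$ are integers with $O(s+\log R)$ digits. Multiply both by a suitable power of two so that $K\le g_2<2K$. Here $K=2^{O(s+\log R)}$ is a power of two that does not depend on the anchor.

Expand $g_2$, and the positive and negative parts of $g_1$, in binary. On regular anchors $|g_1|\le2K\bar g$, so there
$$g_1=\sum_{\gamma\in\Gamma_1}c_\gamma\gamma,\quad g_2=\sum_{\gamma\in\Gamma_2}c_\gamma\gamma,\qquad\sum_{\gamma\in\Gamma_1}|c_\gamma|\le8K\bar g,\quad\sum_{\gamma\in\Gamma_2}|c_\gamma|\le2K. \tag{2}$$
Each $\gamma$ is a 0/1 function of the anchor, and each $c_\gamma$ is a signed power of two. The *tests* of the step are all these digits $\gamma$, together with the indicator $\mathrm{reg}$ of regularity.

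An anchor $\xi\in[-2N,3N]$ of type $\tau$ is a multiple of $\lambda_\tau$. It is therefore determined by the digits of $\xi\bmod(\Lambda N/4)$ in the positions $j$ with $\lambda_\tau\le2^j<\Lambda N/4$. Each test is obtained from a fixed number of values of $f$ by arithmetic in logarithmic space. We can thus construct a branching program for it that reads these digits and has at most $M=(s+\log R)^{O(1)}$ nodes.

Since this bound depends on $R$ only through $\log R$, we can fix a power of two $R=s^{O(1)}$ with
$$R\ge3000M. \tag{3}$$

For a power of two $\lambda\in[\lambda_\tau,N/4]$ and $a\in\{0,\dots,\Lambda-1\}$, let
$$D(\tau,\lambda,a)=\{x\in U_\tau:\ \lfloor\xi_\tau(x)/\lambda\rfloor\equiv a \pmod\Lambda\}.$$
On this set, the anchor agrees with $a\lambda$ in every digit $j$ with $\lambda\le2^j<\Lambda\lambda$.

**Variables.** Besides $y_1$ and $y_2$, the LP has one variable for each bracket appearing below. Every $x\in X$ defines an *intended solution*, as follows.

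- $y_1=x$ and $y_2=f(x)$.
- $[\varphi;Y]$ equals $\varphi(x)$ if $x\in Y$, and $0$ otherwise. We abbreviate $[1;Y]$ to $[Y]$.
- For a node $\nu$ of a test program, $[\nu]$ indicates that $x\in U_\tau$ and that the run on $\xi_\tau(x)$ visits $\nu$. We write $[\gamma=b]$ for the variable of sink $b$ of test $\gamma$.

The variables of the sets $U_\tau$ and $D(\tau,\lambda,a)$ are shared by all steps. Every other bracket belongs to one step.

**Constraints.** We impose the following for all types and all steps.

**(C1) Normalization.** We require $0\le y_1\le N$ and $0\le[Y]\le1$ for every set $Y$. For $\tau=\tau^*$,
$$[U_\tau]=1,\qquad[u_\tau;U_\tau]=\frac{y_1-N/2}{N/4},\qquad[v_\tau;U_\tau]=y_2-t_{N/2}(y_1).$$

**(C2) Bounds.** Let $(\kappa,Y)$ be $(\tau,U_\tau)$ for a type, or $(\tau,U_\tau\setminus W)$ or $(\sigma,U_\sigma\setminus W)$ for a step. If $k$ is the level of $\kappa$, then
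$$\big|[u_\kappa;Y]\big|\le6[Y],\qquad0\le[v_\kappa;Y]\le8h_k[Y].$$

**(C3) Partitions.** The brackets of $1,u_\tau,v_\tau$ are additive over $U_\tau=W\sqcup(U_\tau\setminus W)$. The brackets of $1,u_\sigma,v_\sigma$ are additive over $W=W_0\sqcup W_1\sqcup W_+\sqcup W_-$ and over $U_\sigma=W_0\sqcup(U_\sigma\setminus W)$. In addition, $[U_\sigma\setminus W]\le1-[W]$.

**(C4) Change of coordinates.**
$$\lambda_\sigma[u_\sigma;W]=\lambda_\tau[u_\tau;W]-d[W],\qquad[v_\tau;W]=[v_\sigma;W]+[A;W]+[Bu_\tau;W].$$

**(C5) Leaving a window.**
$$\big|[u_\sigma;W_1]\big|\le6[W_1],\qquad[v_\sigma;W_1]\ge8h_{l-1}[W_1],$$
$$\pm[u_\sigma;W_\pm]\ge6[W_\pm],\qquad6[v_\sigma;W_\pm]\ge\pm[E_\pm u_\sigma;W_\pm].$$

**(C6) Products.** For each product, with $\varphi=\psi/g_2$,
$$[g\psi;Y]=\sum_{\gamma\in\Gamma_1}c_\gamma[\gamma\varphi;Y],\qquad[\psi;Y]=\sum_{\gamma\in\Gamma_2}c_\gamma[\gamma\varphi;Y].$$
For each $\gamma\in\Gamma_1\cup\Gamma_2$ and $b\in\{0,1\}$,
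$$\big|[\gamma\varphi;Y]-b[\varphi;Y]\big|\le(\bar\psi/K)\big([U_\tau]-[\gamma=b]\big).$$

**(C7) Runs.** We require $[W]=[\mathrm{reg}=1]$, and $[\nu]=[U_\tau]$ for each start node $\nu$. Suppose that an arc $\nu\to\nu'$ is taken when digit $j$ equals $b$. For every set $D(\tau,\lambda,a)$ such that $\lambda\le2^j<\Lambda\lambda$ and digit $j$ of $a\lambda$ equals $b$,
$$[\nu]-[\nu']\le[U_\tau]-[D(\tau,\lambda,a)].$$

**(C8) Digits.** We require $[D(\tau,\lambda_\tau,\rho_\tau)]=[U_\tau]$. Let $\kappa$ be a type, and let $\lambda$ be a power of two with $\lambda_\tau\le\lambda\le\lambda_\kappa\le2R\lambda$. For all $a,a'\in\{0,\dots,\Lambda-1\}$ with
$$a'-\rho_\kappa\in\{-12,\dots,12\}+\Lambda\mathbb Z,\qquad a'\equiv\lfloor a\lambda/\lambda_\kappa\rfloor\pmod{32}, \tag{4}$$
we require
$$[D(\tau,\lambda,a)]-[D(\tau,\lambda_\kappa,a')]\le1-[U_\kappa].$$

Let $Q$ be the resulting polyhedron. There are polynomially many types, steps, tests and nodes, and all coefficients have polynomial size. Hence $Q$ is constructed in polynomial time.

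**Every intended solution lies in $Q$.** For (C1)–(C7), this follows directly from the definitions, Lemma 1, Lemma 2(iii) and (2). The equation in (C8) holds by the definition of the anchor.

For the inequalities in (C8), let $x\in D(\tau,\lambda,a)\cap U_\kappa$ and put $a''=\lfloor\xi_\tau(x)/\lambda_\kappa\rfloor\bmod\Lambda$. Since $|\xi_\tau(x)-\xi_\kappa(x)|\le12\lambda_\kappa$, the residue $a''$ satisfies the first condition in (4). It satisfies the second because $32$ divides $\Lambda\lambda/\lambda_\kappa$. At most one residue satisfies both, so $a''=a'$ and $x\in D(\tau,\lambda_\kappa,a')$. For all other $x$, the inequality is trivial.

### 3.4 Stability of Products

From now on, fix an arbitrary point of $Q$, an index $i\in\{0,\dots,N-1\}$, and the chain given by Lemma 2. Define
$$m_l=1-[U_{\tau_l}]\ge0,\qquad\delta_l=M\sum_{k>l}m_k .$$
By (C1), $m_L=0$. The essential feature of the next estimate is that $\delta_l$ involves only levels strictly above $l$.

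**Lemma 3.** *For the step $(\tau,\sigma)=(\tau_l,\tau_{l-1})$, we have $[U_\tau]-[W]\le\delta_l$. Each of its products satisfies*
$$\big|[g\psi;Y]-g(\xi_l)[\psi;Y]\big|\le10\,\bar g\bar\psi\,\delta_l .$$

*Proof.* For $k\ge l$, let $a_k=\lfloor\xi_l/\lambda_k\rfloor\bmod\Lambda$ and $D_k=D(\tau,\lambda_k,a_k)$. For $k>l$, the point $i$ lies in $D_{k-1}\cap U_{\tau_k}$. By the calculation at the end of Section 3.3, the pair $(a_{k-1},a_k)$ satisfies (4) with $\lambda=\lambda_{k-1}$ and $\kappa=\tau_k$. Thus (C8) gives $[D_{k-1}]-[D_k]\le m_k$. Since $[D_l]=[U_\tau]$,
$$[U_\tau]-[D_k]\le\delta_l/M\qquad\text{for all }k\ge l.$$

The intervals $[\lambda_k,\Lambda\lambda_k)$ with $k\ge l$ cover $[\lambda_l,\Lambda N/4)$. Hence every input digit is fixed, to its value in $\xi_l$, by some $D_k$. Follow the run of a test $\gamma$ on $\xi_l$ and add the inequalities (C7) along its at most $M$ arcs. This yields
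$$[U_\tau]-[\gamma=\gamma(\xi_l)]\le\delta_l .$$
As $\xi_l$ is regular, the test $\mathrm{reg}$ gives the first claim.

For a product, (C6) now gives $|[\gamma\varphi;Y]-\gamma(\xi_l)[\varphi;Y]|\le\bar\psi\delta_l/K$ for each of its digits. By (2),
$$\big|[g\psi;Y]-g_1(\xi_l)[\varphi;Y]\big|\le8\bar g\bar\psi\delta_l,\qquad\big|[\psi;Y]-g_2(\xi_l)[\varphi;Y]\big|\le2\bar\psi\delta_l .$$
The second claim follows because $g_1=g\,g_2$ and $|g(\xi_l)|\le\bar g$. $\square$

## 4 Proof of Theorem 1

Define
$$\Phi_l(Y)=[v_{\tau_l};Y]+\alpha_l[Y]+\beta_l[u_{\tau_l};Y],\qquad\Phi_l=\Phi_l(U_{\tau_l}).$$
By Lemma 2(ii) and (iii), together with (C1) and (C2),
$$\Phi_L=y_2-t_i(y_1),\qquad\Phi_0\ge0. \tag{5}$$

**Lemma 4.** *For $l=1,\dots,L$,*
$$\Phi_l-\Phi_{l-1}\ \ge\ h_{l-1}m_{l-1}-16h_{l-1}m_l-1400h_l\delta_l .$$

*Proof.* Consider the step $(\tau,\sigma)=(\tau_l,\tau_{l-1})$ and write $\delta=\delta_l$. Lemma 3 and (C3) give $[U_\tau\setminus W]\le\delta$ and $[W]\ge1-m_l-\delta$.

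*Restricting to regular anchors.* By (C2) and (C3),
$$\Phi_l=\Phi_l(W)+\Phi_l(U_\tau\setminus W)\ge\Phi_l(W)-6h_l\delta. \tag{6}$$

*Changing coordinates.* By (C4) and the formulas in Lemma 2(iv),
$$\Phi_l(W)-\Phi_{l-1}(W)=\big([A;W]-A(\xi_l)[W]\big)+\big([Bu_\tau;W]-B(\xi_l)[u_\tau;W]\big).$$
Lemma 3 therefore gives
$$\Phi_l(W)\ge\Phi_{l-1}(W)-770h_l\delta. \tag{7}$$

*The gain outside the smaller window.* By (C5), $\Phi_{l-1}(W_1)\ge2h_{l-1}[W_1]$. By (C5) and Lemma 3,
$$\Phi_{l-1}(W_\pm)\ge\big(E_\pm(\xi_l)\pm6\beta_{l-1}\big)\frac{\pm[u_\sigma;W_\pm]}{6}+\alpha_{l-1}[W_\pm]-300h_l\delta .$$
The factor in parentheses is at least $h_{l-1}-\alpha_{l-1}\ge0$, and the fraction is at least $[W_\pm]\ge0$. Hence $\Phi_{l-1}(W_\pm)\ge h_{l-1}[W_\pm]-300h_l\delta$. Since $[W_0]\le[U_\sigma]$, we have $[W]-[W_0]\ge m_{l-1}-m_l-\delta$. Adding over the parts of $W$ gives
$$\Phi_{l-1}(W)\ge\Phi_{l-1}(W_0)+h_{l-1}(m_{l-1}-m_l-\delta)-600h_l\delta. \tag{8}$$

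*The rest of the smaller window.* By (C2) and (C3),
$$\Phi_{l-1}-\Phi_{l-1}(W_0)\le15h_{l-1}[U_\sigma\setminus W]\le15h_{l-1}(m_l+\delta). \tag{9}$$

Combining (6)–(9) and using $h_{l-1}\le h_l$ proves the lemma. $\square$

*Proof of Theorem 1.* Since $\sum_{l<k}h_l\le2h_k/R$,
$$\sum_{l=1}^Lh_l\delta_l\le\frac{2M}{R}\sum_{k=0}^Lh_km_k .$$
Sum Lemma 4 over $l$, and use (3), (5) and $m_L=0$. We obtain
$$y_2-t_i(y_1)\ \ge\ \Big(1-\frac{16+2800M}{R}\Big)\sum_{k=0}^Lh_km_k\ \ge\ 0 .$$
This holds for every $i$, so $y_2\ge\hat f(y_1)$ on $Q$.

Conversely, let $\theta\in[0,N]$. A convex combination of the intended solutions of the two neighbouring integers is a point of $Q$ with $y_1=\theta$ and $y_2=\hat f(\theta)$. $\square$

## 5 Consequences

### 5.1 Bilevel Pricing

Consider a leader who charges a price $p$ per unit of $y_1$ and collects the revenue:
$$\max_{p\ge0,\ y}\Big\{p\,y_1:\ y\in\arg\min_{y'\in Q}\,(y_2'+p\,y_1')\Big\}. \tag{P}$$

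**Corollary 1.** *Let $w_1\ge\dots\ge w_N\ge0$ be rational numbers whose partial sums have a description of size $s$. One can construct $Q$ in time polynomial in $s$ such that, at every price $p$, the optimal values of $y_1$ for the follower form the interval*
$$\big[\,|\{q:w_q>p\}|,\ |\{q:w_q\ge p\}|\,\big].$$

*Proof.* Apply Theorem 1 to $f(q)=-(w_1+\dots+w_q)$. The follower minimizes $\hat f(y_1)+py_1$, whose slope on $[q-1,q]$ is $p-w_q$. $\square$

The single-price hardness result of [17] uses a leader's objective different from the revenue. Corollary 1 gives hardness for the revenue itself.

**Corollary 2.** *Deciding whether the optimal value of* (P) *is at least a given rational number is NP-complete. The pessimistic variant is NP-hard.*

*Proof.* By [17, Theorem 3], the decision version of bilevel LP with additional bilinear leader–follower terms in both objectives belongs to NP. This includes (P).

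Given a Boolean formula on $n$ variables, put $H=2^{n+1}$ and $T=8H^2$. For $0\le x\le H$, let $b(x)=1$ if $x$ is odd and the digits of $(x-1)/2$ satisfy the formula, and let $b(x)=0$ otherwise. With $e_x=b(x)-b(x-1)$, define
$$w_q=4T\quad(1\le q\le T),\qquad w_{T+x}=4T-4x+2+e_x\quad(1\le x\le H).$$
This sequence is positive and nonincreasing. Its partial sums are $4Tq$ and $4T^2+4Tx-2x^2+b(x)$, respectively, and these are computable in logarithmic space.

For the follower of Corollary 1, the optimal revenue is $\max_q qw_q$. This is also the supremum in the pessimistic variant. For $q\le T$ we have $qw_q\le4T^2$, and
$$(T+x)w_{T+x}=4T^2-4x^2+(2+e_x)(T+x).$$
If the formula is satisfiable, then some $e_x$ equals $1$, and the maximum is at least $4T^2+20H^2$. Otherwise all $e_x$ vanish, and the maximum is at most $4T^2+17H^2$. $\square$

### 5.2 Polygons and Polyhedral Approximation

The *extension complexity* of a polygon is the least number of inequalities in a linear system that projects onto it.

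**Corollary 3.** *(i) Let $P$ be a lattice polygon whose projection on the first axis is $[0,N]$. If its lower and upper boundaries, evaluated at integers, have descriptions of size $s$, then $P$ has extension complexity $s^{O(1)}$.*

*(ii) Suppose that lattice polygons $P_N\subseteq[0,N]^2$ can be generated in time $N^{O(1)}$, and that their extension complexity is not bounded by a polynomial in $\log N$. Then some language in $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ has no branching programs of polynomial size.*

*Proof.* For (i), apply Theorem 1 to the lower boundary and to the negative of the upper boundary. Adding a slack variable to each system represents the epigraph of the lower boundary and the hypograph of the upper one. Their intersection is $P$.

For (ii), translate $P_N$ so that its projection starts at $0$. The digits of its boundary values at $x$, as functions of $N$, $x$ and the digit position, form a language in E. If this language had branching programs of polynomial size, then (i) would give a polylogarithmic bound. $\square$

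No such language in E is known. Part (ii) thus identifies an obstacle to making the counting argument of [9] explicit.

Theorem 1 also gives approximations with polylogarithmic dependence on the accuracy, as in [2], for general convex functions.

**Corollary 4.** *Let $g:[0,1]\to\mathbb R$ be convex and Lipschitz. Suppose that an integer $\tilde g(x)$ within distance $1$ of $2^{3n}g(x/2^n)$ is computable in logarithmic space from $x\in\{0,\dots,2^n\}$ and $1^n$. Then an LP of size $n^{O(1)}$ has a value function within $O(2^{-n})$ of $g$.*

*Proof.* The second differences of $\tilde g$ are at least $-4$, so $f(x)=\tilde g(x)+2x^2$ is convex. Apply Theorem 1 to $f$, and rescale the two coordinates by $2^{-n}$ and $2^{-3n}$. $\square$

## 6 Several Upper-Level Variables

Let $\mathcal B$ be the set of symmetric $8\times8$ matrices with entries in $[-1,1]$, a cube of dimension 36. The largest eigenvalue $\lambda_{\max}$ is convex and Lipschitz on $\mathcal B$. It is computable to $n$ digits in logarithmic space, since roots of polynomials of fixed degree can be approximated in uniform $\mathrm{TC}^0$ [11]. Nevertheless, the analogue of Corollary 4 fails for it.

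**Theorem 2.** *Consider an LP with $r$ inequalities and arbitrary real coefficients, whose right-hand side depends affinely on $Z\in\mathcal B$. If its minimum is within $\varepsilon\in(0,1]$ of $\lambda_{\max}(Z)$ for all $Z\in\mathcal B$, then $r+73\ge c\,\varepsilon^{-1/32}$, where $c>0$ is an absolute constant.*

Braun, Fiorini, Pokutta and Steurer [5] ruled out small polyhedral approximations of spectrahedra of growing dimension. Fawzi [8] ruled out exact second-order cone representations of the $3\times3$ semidefinite cone. In Theorem 2, the dimension is fixed and only the accuracy varies. We start from the factorization argument of Yannakakis [19] and then smooth the factors by integrating over hyperplanes.

*Proof.* Below, $c$ and $C$ denote positive absolute constants whose values may change.

*Factorization.* Add the 72 inequalities defining $\mathcal B$, and let $z$ denote the objective. For $b$ in the unit ball of $\mathbb R^7$, put $\hat b=(b,1)$. The inequality
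$$|\hat b|^2(z+\varepsilon)-\hat b^\top Z\hat b\ge0$$
is valid for the joint system in $Z$ and the LP variables. By Farkas' lemma, its left side is a nonnegative combination of the slacks and the constant $1$. Let $g_1(b),\dots,g_m(b)$ be the multipliers, where $m=r+73$. Choosing multipliers of minimum norm makes these functions semialgebraic, and hence Borel.

For a unit vector $\omega\in\mathbb R^7$ and $x\in[-1,1]$, let $a=(\omega,-x)$ and $Z=-aa^\top\in\mathcal B$. Then $\lambda_{\max}(Z)=0$. Evaluating the slacks at an optimal solution gives numbers $f_k(\omega,x)\ge0$ with
$$(\omega^\top b-x)^2\le\sum_{k=1}^mf_k(\omega,x)g_k(b)\le(\omega^\top b-x)^2+4\varepsilon. \tag{10}$$
Each summand is at most $8$. Replace both factors of any identically zero summand by zero, and rescale the others. We may then assume $g_k\le1$ and $f_k\le8$. Extend $g_k$ by zero outside the ball.

*Smoothing.* Let $G_k(x)$ be the integral of $g_k$ over the hyperplane $\omega^\top b=x$. Its one-dimensional Fourier transform is $\zeta\mapsto\widehat{g_k}(\zeta\omega)$. Polar coordinates in $\mathbb R^7$ and Plancherel's theorem give
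$$\int_{S^6}\int_{\mathbb R}\zeta^6\,|\widehat{g_k}(\zeta\omega)|^2\,d\zeta\,d\omega=2\|\widehat{g_k}\|_2^2\le C .$$
We can therefore fix one $\omega$ for which the inner integrals sum over $k$ to at most $Cm$. After modification on a null set, each $G_k$ is twice continuously differentiable, $G_k''$ is absolutely continuous, and $\|G_k'''\|_2\le C\sqrt m$. Also $0\le G_k\le C$.

Write $f_k(x)=f_k(\omega,x)$, and integrate (10) over the section $\omega^\top b=x'$ of the ball. By continuity in $x'$, the resulting bounds survive the modification. For all $x,x'\in[0,1/2]$, they give
$$c(x'-x)^2\le\sum_kf_k(x)G_k(x')\le C\big((x'-x)^2+\varepsilon\big). \tag{11}$$

*Interpolation.* Let $0<t\le1/4$, and take $2m+1$ equally spaced points $x$ from $0$ to $t$. For each of them, (11) with $x'=x+t$ gives an index $k$ with $f_k(x)G_k(x+t)\ge ct^2/m$. Both factors are bounded above, so each is at least $ct^2/m$. Using (11) with $x'=x$, we conclude that
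$$G_k(x+t)\ge ct^2/m,\qquad G_k(x)\le Cm\varepsilon/t^2 .$$

Three of the points share the same index $k$. On $[0,2t]$, the function $G_k$ differs from its quadratic Taylor polynomial at $0$ by at most $C\sqrt m\,t^{5/2}$, by the Cauchy–Schwarz inequality. The three points are at least $t/(2m)$ apart, so their Lagrange basis polynomials are at most $16m^2$ in absolute value on $[0,2t]$. Interpolating the Taylor polynomial at these points gives
$$\frac{t^2}{m}\le Cm^2\Big(\frac{m\varepsilon}{t^2}+\sqrt m\,t^{5/2}\Big).$$
Take $t=c_0m^{-7}$, with $c_0$ so small that the last term contributes at most half of the left side. Then $\varepsilon\ge ct^4/m^4\ge cm^{-32}$. $\square$

## 7 Conclusions

With one upper-level variable, convexity is the only restriction on the value function of a small linear follower, among functions computed by small branching programs. Such a follower can therefore present a price-setting leader with an essentially arbitrary demand curve. With 36 upper-level variables there is an additional geometric restriction, which applies even to the largest eigenvalue.

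Three questions remain open. First, branching programs suffice in Theorem 1 and Boolean circuits are necessary, but we do not know whether circuits suffice. Second, the least number of upper-level variables for which Corollary 4 fails lies between 2 and 36. Third, we have not tried to reduce the degree of the polynomial in Theorem 1, which is far too large for computation.
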